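# The Cost of Asking the Likeliest Pair First in Entity Resolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard strategy for crowdsourced Entity Resolution (ER) asks about pairs of records in decreasing order of match probability, and skips the pairs that follow by transitivity. Vesdapunt, Bellare and Dalvi showed that it can ask $\Omega(n^2)$ questions about $n$ records that form only two clusters. In their example the probabilities given to the strategy are badly wrong. We ask what happens when they are exactly right, that is, when they are the marginals of the distribution from which the true clustering is drawn. For every fixed bound $k\ge2$ on the expected number of clusters, we show that the worst-case cost is
$$n^2\exp\big(-(\log n)^{1/2+o(1)}\big).$$
Exact probabilities therefore save more than any power of $\log n$, but need not save any power of $n$. The lower bound uses Reed–Solomon codes. The upper bound rests on a dimension-free theorem about two point sets with many close pairs between them and almost none inside either.

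## 1. INTRODUCTION

In hybrid human-machine ER, a model estimates how likely each pair of records is to match, and humans answer pairwise questions until all duplicates are known. Some answers follow from others by transitivity, so the cost depends on the order of the questions.

Wang et al. [10] proposed the strategy $\pi_{dec}$, which asks the likeliest pairs first. Vesdapunt et al. [9] showed that it can be $\Omega(n)$ times worse than optimal, even with two clusters. Their instance assigns values close to 1 to a quadratic number of pairs that almost never match. It thus leaves open whether the fault lies with the strategy or with its input.

In this paper we give $\pi_{dec}$ the output of an ideal model: the true probability of each match. True probabilities are heavily constrained. They form a positive semidefinite matrix, and their complements obey the triangle inequality. One might hope that this brings the cost down to near $nk$, where $k$ is the expected number of clusters. We show that it does not, and we determine how much it does help. To our knowledge, neither an $o(n^2)$ upper bound nor a superlinear lower bound was known for bounded $k$.

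Our contributions are the following.

- We formulate the problem for exact probabilities and arbitrary distributions over clusterings (Section 3).
- We give a distribution with two clusters on which $\pi_{dec}$ always asks at least $n^2\exp(-3\sqrt{\log n\log\log n})$ questions. A bound of the same form holds in expectation for the distributions of [9]. With $n^{\epsilon}$ clusters, the full $\Omega(n)$ ratio returns (Section 4).
- We prove that for every distribution the expected cost is at most $kn^2\exp(-c\sqrt{\log n}/\log\log n)$. This is our main technical result (Section 5).

## 2. SCORES AND PROBABILITIES

In the model of [9], each pair $e$ has a number $\hat p(e)$, which we call its *score*. Edges are drawn independently according to their scores, and the outcome is conditioned on being transitively closed. We call the resulting distribution $\mathbf Q$ a *product prior*. Because of the conditioning, a score need not be the probability of a match.

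**Example 1.** *In the instance of [9, Lemmas 10 and 11], $\mathbf Q$ gives probability at least $1-1/n^2$ to one clustering $\{L,R\}$. Many pairs between $L$ and $R$ have scores near 1, although they match with probability at most $1/n^2$. If we sort by match probability instead, all pairs inside $L$ and $R$ come first, and the expected cost is $n+O(1)$.*

The most direct attempt to rebuild the example with true probabilities also fails.

**Example 2.** *Let $|L|=|R|=m$, and suppose the true clustering $C$ equals $\{L,R\}$ with probability $\alpha$. Then $\mathbb E\sum_{c\in C}(|c\cap L|-|c\cap R|)^2\ge2\alpha m^2$. Expanding the square shows that the average match probability within the sides, diagonal included, exceeds the average across them by at least $\alpha$. So all cross pairs can come first only if $\alpha\le1/m$. In that case this clustering adds only $O(m)$ to the expected cost.*

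The argument breaks down when just a small fraction of the cross pairs come first. That is the situation we must understand.

## 3. PROBLEM FORMULATION

A *prior* $\mu$ is any probability distribution on the clusterings (partitions) of $n$ records. For $C$ drawn from $\mu$, write $u\sim v$ if $u$ and $v$ share a cluster, and put
$$p(u,v)=\Pr[u\sim v],\qquad k=\mathbb E|C|.$$

**Querying Humans.** A question reveals whether $u\sim v$. Pairs with $p=0$ count as answered NO from the start. A *component* is a connected component of the YES answers received so far. A pair is *inferred* if its records lie in one component, or in two components joined by a NO. A strategy stops when all pairs are inferred. We write $\texttt{cost}(\pi,C)$ for the number of questions that $\pi$ asks on $C$, and $\texttt{cost}(\pi)$ for its expectation.

**Strategies.** The strategy $\pi_{dec}$ goes through the pairs in nonincreasing order of $p$, with ties broken by any fixed rule, and asks each pair that is not yet inferred. The strategy $\pi_{opt}$ knows $\mu$ and has the least cost. Every strategy asks at least $n-|C|$ questions, and the node priority strategy of [9] asks at most $n|C|$ [9, Lemma 4 and proof of Theorem 18]. Hence
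$$n-k\le\texttt{cost}(\pi_{opt})\le nk.\tag{1}$$

**Problem 1.** *How large can $\texttt{cost}(\pi_{dec})$ be, over all priors on $n$ records with at most $k$ clusters in expectation?*

Logarithms are natural unless a base is shown.

## 4. LOWER BOUNDS

We use a configuration that Karthik and Manurangsi [4] introduced for the closest pair problem. Let $q$ be a prime and $2\le d\le q$. Let $L$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$, and let $R$ be the set of monic polynomials of degree $d$. Each has $q^d$ elements.

Let $\mathrm{agr}(f,g)$ count the points $a\in\mathbb F_q$ with $f(a)=g(a)$. Distinct polynomials on one side have $\mathrm{agr}\le d-1$, and polynomials on opposite sides have $\mathrm{agr}\le d$. Call a pair with $\mathrm{agr}=d$ a *top pair*. Counting the choices of $f\in L$ and of the roots of $g-f$, the number of top pairs is
$$q^d\binom qd\ge q^{2d}/d^d.\tag{2}$$

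For $a\in\mathbb F_q$ and a partition $\Pi$ of $\mathbb F_q$, let $C(a,\Pi)$ be the clustering of $L\cup R$ that joins $f$ and $g$ when $f(a)$ and $g(a)$ lie in one block of $\Pi$.

**Lemma 3.** *Let $\Pi$ be a random partition that separates any two distinct elements of $\mathbb F_q$ with the same probability $\sigma>0$. Let $a$ be uniform and independent of $\Pi$. Consider the prior that equals $\{L,R\}$ with probability $\alpha=\sigma/(2q)$, and $C(a,\Pi)$ otherwise. Then $\pi_{dec}$ processes the top pairs before all other pairs, and on $\{L,R\}$ it asks all of them.*

*Proof.* We have
$$p(f,g)=(1-\alpha)\Big(1-\sigma+\frac{\sigma\,\mathrm{agr}(f,g)}q\Big)+\alpha\cdot\mathbf 1[f,g\text{ on the same side}].\tag{3}$$
One extra agreement adds $(1-\alpha)\sigma/q>\alpha$, so the top pairs have strictly the largest probability. On $\{L,R\}$ each of them gets the answer NO. The components stay singletons, and no top pair is inferred before it is asked. □

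### 4.1 Two clusters

In Lemma 3 the expensive outcome is rare. By taking many copies we make it certain.

**Theorem 4.** *For every large $n$ there is a prior such that every clustering $C$ in its support has two clusters and satisfies*
$$\texttt{cost}(\pi_{dec},C)\ge n^2\exp\big(-3\sqrt{\log n\log\log n}\big).$$

*Proof.* Take $4q$ copies of $L\cup R$, for a total of $n_0=8q^{d+1}$ records. Choose one copy uniformly at random and call it special. Give each record a bit as follows, using independent randomness in different copies.

- In the special copy, give all of $L$ one uniform bit and all of $R$ the opposite bit.
- In every other copy, choose a uniform $a$ and a uniform function $h:\mathbb F_q\to\{0,1\}$, and give $f$ the bit $h(f(a))$.

Cluster the records by their bits.

Each copy has the prior of Lemma 3 with $\sigma=1/2$ and $\alpha=1/(4q)$. Pairs in different copies have $p=1/2$, and top pairs have $p>1/2$ by (3). So the top pairs of all copies come first. During this phase no record of the special copy receives a YES, and all top pairs of that copy are asked. By (2), the cost is at least $n_0^2/(64q^2d^d)$.

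Given $n$, let $d=\lceil\sqrt{\log n/\log\log n}\rceil$ and $x=(n/8)^{1/(d+1)}$, and choose a prime $q\in[x/2,x]$. Then $2^{-d-1}n\le n_0\le n$. Add $n-n_0$ records that always match one fixed record. They are merged with it first, and the rest of the run is unchanged. Finally,
$$\log\big(4^{d+1}\cdot64q^2d^d\big)\le(5/2+o(1))\sqrt{\log n\log\log n}.\qquad\square$$

### 4.2 Product priors

The obstruction also occurs among the distributions of [9].

**Theorem 5.** *For infinitely many $n$ there is a product prior with $k\le2$ on which $\pi_{dec}$, run on the true match probabilities, has cost at least $n^2\exp(-O(\sqrt{\log n\log\log n}))$.*

*Proof.* Let $d\ge4$, let $q\in[d^d,2d^d]$ be prime, and take $L\cup R$ as the records.

In a product prior, $\log\mathbf Q(C)$ is a constant plus the sum of $\log\frac{\hat p(e)}{1-\hat p(e)}$ over the matching pairs. These summands can be arbitrary reals. So for every quadratic form $\Phi$, the distribution proportional to $\exp\sum_{c\in C}\Phi(\mathbf 1_c)$ is a product prior.

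Let $V\subseteq\mathbb R^{L\cup R}$ be spanned by $\mathbf 1_R$ and all functions $f\mapsto h(f(a))$, where $a\in\mathbb F_q$ and $h:\mathbb F_q\to\mathbb R$. We use
$$\Phi(x)=-\Lambda\,\mathrm{dist}(x,V)^2+\theta\langle x,\mathbf 1\rangle^2+\theta'\langle x,\mathbf 1_L-\mathbf 1_R\rangle^2.$$
As $\Lambda\to\infty$, the prior converges to a distribution on the clusterings whose indicator vectors all lie in $V$. We first identify these clusterings.

Write a 0/1 vector in $V$ as $x(f)=c_0+c_1\mathbf 1_R(f)+\sum_ah_a(f(a))$. For uniform $f\in L$, the values $f(a)$ are uniform and 4-wise independent. The identity $\mathbb E\,x^2(1-x)^2=0$ therefore remains true if we make them fully independent. A sum of independent terms, two of which are nonconstant, takes at least three values. So at most one $h_a$ is nonconstant. If one is, then $x$ takes the values $\{0,1\}$ on $L$ and $\{c_1,1+c_1\}$ on $R$, which forces $c_1=0$.

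Thus a cluster is $L$, $R$, $L\cup R$, or $\{f:f(a)\in Y\}$ for a nonempty proper subset $Y$ of $\mathbb F_q$. A set of the last kind meets $L$, meets $R$, and meets every such set with a different $a$. The surviving clusterings are therefore $\{L,R\}$ and the $C(a,\Pi)$.

The clusters of $C(a,\Pi)$ are evenly split between $L$ and $R$, so its weight depends only on $\theta$ and the block sizes of $\Pi$. Conditioned on not being $\{L,R\}$, the limit is thus $C(a,\Pi)$ for a uniform $a$ and an independent, permutation-invariant $\Pi$.

The mean of $|\Pi|$ is continuous in $\theta$, and tends to $q$ and to $1$ as $\theta\to-\infty$ and $\theta\to+\infty$. Fix $\theta$ so that it is $3/2$. Every element of $\mathbb F_q$ is separated from at least $|\Pi|-1$ others, so $\sigma\ge1/(2q)$. Then fix $\theta'$ so that $\{L,R\}$ has probability $\alpha=\sigma/(2q)\ge1/(4q^2)$.

The limit satisfies Lemma 3 and has $k<2$. For large finite $\Lambda$, we still have $k<2$, the top pairs still come strictly first, and $\{L,R\}$ has probability at least $\alpha/2$. The cost is then at least $n^2/(32q^2d^d)$. Since $\log n=\Theta(d^2\log d)$, the bound follows. □

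### 4.3 Many clusters

**Theorem 6.** *Fix $d\ge2$. For infinitely many $n$ there is a prior with at most $2n^{1/d}$ clusters for which $\texttt{cost}(\pi_{dec})=\Omega(n^2)$ and $\texttt{cost}(\pi_{opt})=O(n)$.*

*Proof.* Choose a uniform $a$ and cluster $L\cup R$ by the value $f(a)$. With probability $1/(2d)$, also split every cluster into its parts in $L$ and $R$. Top pairs have $p=(d-\frac12)/q$, and all other pairs have $p\le(d-1)/q$. When the split occurs, all top pairs are asked. So the cost is $\Omega(n^2)$ by (2).

A strategy that knows the prior can find $a$ by comparing the zero polynomial with the $q$ monic linear polynomials. One more question reveals whether the split occurred. It then asks a spanning tree of each cluster and one question for each pair of clusters. The total is $O(n+q^2)=O(n)$. □

## 5. UPPER BOUND

The upper bound follows from a geometric statement. Suppose each element $x$ of a finite set has a vector $\phi_x$ in the unit ball of a Euclidean space and a number $r_x\in[0,1]$. Call $(x,y)$ *close* if $\|\phi_x-\phi_y\|^2\le r_x+r_y$, and *strictly close* if the inequality is strict. Fractions of a set $A\times A$ refer to ordered pairs, diagonal included.

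**Lemma 7 (Separation).** *There is a constant $C_0$ such that the following holds for all $\ell\ge C_0$ and all disjoint nonempty sets $A,B$. Suppose that*

1. *at least an $e^{-\ell}$ fraction of $A\times B$ is close, and*
2. *at most an $\exp(-C_0\ell^2\log^2\ell)$ fraction of each of $A\times A$ and $B\times B$ is strictly close.*

*Then the convex hulls of $\{\phi_x:x\in A\}$ and $\{\phi_y:y\in B\}$ are at distance less than $e^{-\ell}$.*

We apply the lemma in Section 5.1 and prove it in Sections 5.2 and 5.3.

### 5.1 From questions to geometry

**Theorem 8.** *There is a constant $c>0$ such that, for all large $n$ and every prior,*
$$\texttt{cost}(\pi_{dec})\le kn^2\exp\big(-c\sqrt{\log n}/\log\log n\big).$$

*Proof.* Put $\lambda=\exp(-c\sqrt{\log n}/\log\log n)$, and suppose the cost exceeds $k\lambda n^2$. Then $k\le1/\lambda$, and the cost is at least $\lambda n^2$. Let $M=\lceil\sqrt n\rceil$ and $b=\lceil\lambda n/4\rceil$.

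*Step 1: many records see few matches early.* The *list* of a record $u$ consists of the other records, in the order in which $\pi_{dec}$ processes their pairs with $u$. It does not depend on $C$. Let $j_u=j_u(C)$ be the largest multiple of $b$ in $[0,n-1]$ such that fewer than $M$ of the first $j_u$ entries match $u$. Let $F=F(C)$ be the set of pairs $uv$ such that $v$ is among the first $j_u$ entries of $u$, and $u$ is among the first $j_v$ entries of $v$.

Consider an asked pair outside $F$, named so that $v$ comes after position $j_u$ in the list of $u$. At most $nb$ such pairs have $v$ at a position up to $j_u+b$. For the others, the component of $u$ has more than $M$ records when the pair is asked.

For fixed $v$ these components are pairwise disjoint. Indeed, once $v$ has been compared with a component, its relation to every later component containing that one is inferred. Hence
$$\texttt{cost}(\pi_{dec},C)\le|F|+nb+n^2/M,$$
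and so $\mathbb E|F|\ge\lambda n^2/2$.

*Step 2: counting paths.* Call $(u,v,w)$ a *path* of $C$ if $uv,wv\in F$ and $u\sim w$, where $u=w$ is allowed. The number of paths is the sum, over records $v$ and clusters of $C$, of the squared $F$-degree of $v$ into the cluster. By Cauchy–Schwarz, used twice, its expectation is at least
$$\mathbb E\frac{(2|F|)^2}{n|C|}\ge\frac{(2\,\mathbb E|F|)^2}{nk}\ge\lambda^3n^3.$$

Define $\psi_{u,j}(x)=\Pr[j_u=j\text{ and }x\sim u]$. Call a path of $C$ *good* if, for $j=j_u(C)$,
$$\psi_{u,j}(w)\ge2\lambda^5,\qquad\psi_{u,j}(v)\le\lambda^5,\qquad|C|\le\lambda^{-5}.$$
We bound the expected number of paths that fail each condition.

- There are at most $5/\lambda$ values of $j$. Summing $\psi_{u,j}(w)$ over all $u,v,w,j$ for which it is below $2\lambda^5$ gives at most $10\lambda^4n^3$.
- The sum of $\psi_{u,j}(v)$ over the first $j$ entries $v$ of the list of $u$ is at most $M$. So at most $n^2M\lambda^{-5}\le\lambda^4n^3$ paths fail the second condition.
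- By Markov's inequality the third condition fails with probability at most $\lambda^4$. This accounts for at most $\lambda^4n^3$ paths.

For large $n$, some $C$ therefore has at least $\lambda^4n^3$ good paths. Fix this $C$. There are a record $u$ and a cluster $c'$ such that at least $\lambda^9n^2$ good paths start at $u$ and have $v\in c'$. With $\psi=\psi_{u,j_u(C)}$, put
$$A=\{w:w\sim u\text{ in }C,\ \psi(w)\ge2\lambda^5\},\qquad B=\{v\in c':\psi(v)\le\lambda^5\}.$$
These sets are disjoint, and each lies inside a cluster of $C$. At least $\lambda^9n^2$ pairs of $A\times B$ belong to $F$. In particular, $|A|,|B|\ge\lambda^9n$.

*Step 3: the embedding.* Take one coordinate for each clustering $C'$ and each of its clusters. Let $\phi_x$ equal $\sqrt{\mu(C')}$ in that coordinate if the cluster contains $x$, and 0 otherwise. These are unit vectors with $\langle\phi_x,\phi_y\rangle=p(x,y)$.

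The number $\psi(x)$ is the inner product of $\phi_x$ with a fixed vector, obtained from $\phi_u$ by setting some coordinates to zero. That vector has norm at most 1. So the convex hulls of $A$ and $B$ are at distance at least $\lambda^5$.

Let $\theta_x$ be the match probability of $x$ with entry $j_x(C)$ of its list, or 1 if $j_x(C)=0$. Put $r_x=1-\theta_x$. Then $(x,y)$ is close exactly when $p(x,y)\ge(\theta_x+\theta_y)/2$. All pairs of $F$ are close.

A strictly close pair has $p(x,y)>\theta_x$ or $p(x,y)>\theta_y$. For each $x$, at most $M$ members $y$ of its cluster have $p(x,y)>\theta_x$, counting $x$ itself. So the strictly close fraction of $A\times A$, and of $B\times B$, is at most $2M/(\lambda^9n)\le n^{-1/3}$.

Take $\ell=9\log(1/\lambda)$. If $c$ is small enough, then $C_0\ell^2\log^2\ell\le\frac13\log n$ for large $n$. By Lemma 7 the hulls are at distance less than $\lambda^9$, a contradiction. □

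Together with Theorem 4 and (1), this answers Problem 1.

**Corollary 9.** *Fix $k\ge2$. Over priors with at most $k$ clusters in expectation, the worst-case cost of $\pi_{dec}$ is $n^2\exp(-(\log n)^{1/2+o(1)})$. Its worst-case ratio to $\pi_{opt}$ is $n\exp(-(\log n)^{1/2+o(1)})$.*

### 5.2 Moments of inner products

Consider vectors, possibly very long, whose inner products almost never exceed 1 but fairly often come near 1. We show that a sizable part of them must have a long mean. The proof passes from a high moment to lower and lower moments, reweighting the vectors at each step.

Throughout, $D$ is a sufficiently large power of 4. A finite family $(z_x)_{x\in X}$ is *capped* if there is an $N\ge1$ such that $\|z_x\|^2\le N$ for all $x$, and at most a $(2N)^{-D-1}$ fraction of $X\times X$ has $\langle z_x,z_y\rangle>1$. A distribution $\nu$ on $X$ is *$\Gamma$-spread* if $\nu(x)\le\Gamma/|X|$ for all $x$.

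Let $\tilde z_x=\frac12(\sqrt3,z_x)$, and define
$$K(x,y)=\langle\tilde z_x,\tilde z_y\rangle=\frac{3+\langle z_x,z_y\rangle}4,\qquad T_t(\nu)=\mathbb E_{x\sim\nu}\,\tilde z_x^{\otimes t},$$
$$m_t(\nu)=\mathbb E_{x,y\sim\nu}K(x,y)^t=\|T_t(\nu)\|^2.$$
For any two distributions on vectors, Cauchy–Schwarz gives
$$\mathbb E_{x\sim\nu,\,y\sim\nu'}K(x,y)^t=\langle T_t(\nu),T_t(\nu')\rangle\le\sqrt{m_t(\nu)\,m_t(\nu')}.\tag{4}$$

Call a pair *bad* if $K\notin[1/4,1]$. Let $Z=\max(1,|K|)^D$ on bad pairs and $Z=0$ on the others.

**Lemma 10.** *If the family is capped and $\nu$ is $e^{D/10}$-spread, then $\mathbb E_{x,y\sim\nu}Z\le e^{-2D/5}$. Hence $m_t(\nu)\le2$ for all $t\le D$.*

*Proof.* First let $x,y$ be uniform, and put $g=\langle z_x,z_y\rangle$. We have $\mathbb Eg^{D+1}=\|\mathbb Ez_x^{\otimes(D+1)}\|^2\ge0$. Since $D+1$ is odd, the negative and positive parts of $g$ satisfy
$$\mathbb Eg_-^{D+1}\le\mathbb Eg_+^{D+1}\le1+N^{D+1}(2N)^{-D-1}\le2.$$
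A bad pair has $g>1$ or $g<-2$. In the first case $Z\le N^D$, and in the second $Z\le(|g|/2)^{D+1}$. So $\mathbb EZ\le2^{1-D}$. Passing to $\nu$ multiplies this by at most $e^{D/5}$. The last claim follows from $|K|^t\le1+Z$. □

The next lemma is the main step. Put $\kappa=D^{-1/4}$.

**Lemma 11.** *Let the family be capped and let $\nu$ be $e^{D/10}$-spread. Let $s,t,t'$ be positive integers with $t'$ even, $t=2st'$, $t\ge\sqrt D$ and $st\le D$. Suppose $m_t(\nu)\ge e^{-\delta t}$, where $0<\delta\le1/10$, and put $\delta'=4\delta+2\kappa$. Then there is a distribution $\nu'\le e^{\delta'D/2}\nu$ with $m_{t'}(\nu')\ge e^{-\delta't'}$.*

*Proof.* Let $\epsilon=e^{-\delta'st/2}$. Let $\rho$ be the maximum of $m_{t'}(\nu')$ over all distributions $\nu'\le\nu/\epsilon$. It suffices to show that $\rho\ge e^{-\delta't'}$, so we may assume $\rho\le1$.

Write $T=T_t(\nu)$, and let $\mathrm{Sym}$ denote averaging over all permutations of the tensor positions. We bound $\|\mathrm{Sym}\,T^{\otimes s}\|$ from both sides.

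*From below.* Since $t$ is even, $\langle T,\tilde z_x^{\otimes t}\rangle\ge0$ for all $x$. Jensen's inequality, the symmetry of $T_{st}(\nu)$ and Lemma 10 give
$$m_t(\nu)^s\le\mathbb E_{x\sim\nu}\langle T,\tilde z_x^{\otimes t}\rangle^s=\langle\mathrm{Sym}\,T^{\otimes s},T_{st}(\nu)\rangle\le\sqrt2\,\|\mathrm{Sym}\,T^{\otimes s}\|.\tag{5}$$

*From above.* Draw $x_1,\dots,x_s,y_1,\dots,y_s$ independently from $\nu$. Call a map $\chi:[s]\times[t]\to[s]$ *balanced* if it takes each value $t$ times. Since $\mathrm{Sym}$ is an orthogonal projection,
$$\|\mathrm{Sym}\,T^{\otimes s}\|^2=\langle T^{\otimes s},\mathrm{Sym}\,T^{\otimes s}\rangle=\mathbb E\prod_{i=1}^s\prod_{a=1}^tK(x_i,y_{\chi(i,a)}),$$
where $\chi$ is a uniform balanced map.

Fix the $x_i$ and $y_j$. If some pair $(x_i,y_j)$ is bad, the product is at most $\sum_{i,j}Z(x_i,y_j)$, because $st\le D$.

Otherwise all factors are positive. A uniform map is balanced with probability
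$$\frac{(st)!}{(t!)^ss^{st}}\ge(e\sqrt t)^{-s},$$
using $(st)!\ge(st/e)^{st}$ and $t!\le e\sqrt t\,(t/e)^t$. So the average over balanced maps is at most $(e\sqrt t)^s$ times the average over all maps. The latter equals
$$\prod_i\Big(\frac1s\sum_jK(x_i,y_j)\Big)^t\le\prod_{i,j}e^{(t/s)(K(x_i,y_j)-1)}\le\prod_{i,j}K(x_i,y_j)^{t'}.$$
Here we used $\xi\le e^{\xi-1}$, and then $e^{2(\xi-1)}\le\xi$ for $\xi\in[1/4,1]$.

Let $W=K^{t'}$ on pairs that are not bad and $W=0$ on bad pairs, so that $0\le W\le1$. We have shown
$$\|\mathrm{Sym}\,T^{\otimes s}\|^2\le s^2e^{-2D/5}+(e\sqrt t)^s\,\mathbb E\prod_{i,j}W(x_i,y_j).\tag{6}$$

We now remove the $s^2$ factors of this product one at a time. To remove $W(x_i,y_j)$, fix all variables except $x_i$ and $y_j$. The product of the other remaining factors has the form $f(x_i)g(y_j)$ with $0\le f,g\le1$. We claim that
$$\mathbb E\big[f(x_i)g(y_j)W(x_i,y_j)\big]\le\rho\,\mathbb Ef\,\mathbb Eg+\epsilon.$$
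This is clear if $\mathbb Ef<\epsilon$ or $\mathbb Eg<\epsilon$. Otherwise $f\nu/\mathbb Ef$ and $g\nu/\mathbb Eg$ are distributions bounded by $\nu/\epsilon$, and the claim follows from $W\le K^{t'}$ and (4). After $s^2$ removals we obtain
$$\mathbb E\prod_{i,j}W(x_i,y_j)\le\rho^{s^2}+s^2\epsilon.\tag{7}$$

*Comparison.* By (5), (6) and (7),
$$\tfrac12e^{-2\delta st}\le s^2e^{-2D/5}+(e\sqrt t)^s(\rho^{s^2}+s^2\epsilon).$$
As $2\delta st\le D/5$, the first term on the right is at most half of the left side. As $t\ge\sqrt D$, we have $\kappa t\ge\sqrt t$, and so $e^{\kappa st}\ge8s^2(e\sqrt t)^s$ for large $D$. Therefore
$$\rho^{s^2}+s^2\epsilon\ge2s^2e^{-(2\delta+\kappa)st}=2s^2\epsilon.$$
It follows that $\rho\ge\epsilon^{1/s^2}=e^{-\delta't'}$. □

As $t$ decreases we can afford larger $s$, so only $O(\log\log D)$ steps are needed.

**Lemma 12.** *Suppose the family is capped and the uniform distribution has $m_{D/2}\ge\exp(-D/(80\log_2^2D))$. Then some $e^{D/20}$-spread distribution $\nu$ has $\|\mathbb E_{x\sim\nu}z_x\|^2\ge1/2$.*

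*Proof.* Let $t_0=D/2$. While $t_i>2\sqrt D$, let $t_{i+1}=\max(t_i^2/(2D),2\sqrt D)$. From $2\sqrt D$, take a last step to $t_r=2$.

The $t_i$ are decreasing powers of 2 with $t_{i+1}\ge t_i^2/(2D)$. So $s_i=t_i/(2t_{i+1})$ is a positive integer with $s_it_i\le D$. The quantity $2D/t_i$ starts at 4 and is squared at each step until it is cut off at $\sqrt D$. Hence $2^r\le\log_2D$.

Let $\delta_0=1/(40\log_2^2D)$ and $\delta_{i+1}=4\delta_i+2\kappa$. For $i\le r$ and large $D$, we have $\delta_i\le4^i(\delta_0+\kappa)\le1/20$.

Starting from the uniform distribution, Lemma 11 gives distributions $\nu_i$ with $m_{t_i}(\nu_i)\ge e^{-\delta_it_i}$. By induction $\nu_i$ is $e^{\delta_iD}$-spread, because $\delta_i+\delta_{i+1}/2\le\delta_{i+1}$. So the lemma applies at every step.

Take $\nu=\nu_r$. Then $m_2(\nu)\ge e^{-1/10}>0.9$. Since $K\ge K^2-2Z$ on every pair, Lemma 10 gives $m_1(\nu)\ge7/8$. Finally, $m_1(\nu)=(3+\|\mathbb E_\nu z_x\|^2)/4$. □

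### 5.3 Proof of the separation lemma

We repeatedly move the origin to the mean supplied by Lemma 12. Each move shrinks the inner products within a part of $A$ by a constant factor. If the two hulls are far apart, this cannot go on for long.

*Proof of Lemma 7.* Suppose the hulls are at distance at least $e^{-\ell}$. Let $D$ be the power of 4 with
$$10^4\,\ell\log^2\ell\le D<4\cdot10^4\,\ell\log^2\ell.$$
Take $C_0$ large enough that the fraction in hypothesis 2 is at most $e^{-100\ell D}$, and that the estimates below hold for $\ell\ge C_0$.

For $o$ in the unit ball, put $h_x(o)=\|\phi_x-o\|^2-r_x$. This lies in $[-1,4]$, and
$$2\langle\phi_x-o,\phi_y-o\rangle-h_x(o)-h_y(o)=r_x+r_y-\|\phi_x-\phi_y\|^2.\tag{8}$$
Let $A_0$ consist of the elements of $A$ that are close to at least $\frac12e^{-\ell}|B|$ elements of $B$. By hypothesis 1, $|A_0|\ge\frac12e^{-\ell}|A|$.

**Claim.** *Let $S\subseteq A_0$ with $|S|\ge e^{-10\ell D}|A|$. Let $o$ lie in the unit ball, and suppose $h_x(o)\le a\le1$ for all $x\in S$. Then $a\ge e^{-2\ell}/50$. Moreover, there are $S'\subseteq S$ with $|S'|\ge e^{-D}|S|$ and $o'$ in the unit ball such that $h_x(o')\le3a/4$ for all $x\in S'$.*

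The claim gives a contradiction. Start with $S=A_0$, $o=0$ and $a=1$, and apply it $\lceil8\ell\rceil$ times. The size condition holds throughout, including at the end. But then $a\le(3/4)^{8\ell}<e^{-2\ell}/50$. It remains to prove the claim.

*Slicing.* Let $\omega=e^{-3\ell}$. Divide $[-1,4]$ into at most $6/\omega$ intervals of length at most $\omega$, and group elements by the interval that contains $h_x(o)$. Let $X$ be the largest group in $S$, so that $|X|\ge\omega|S|/6\ge e^{-11\ell D}|A|$. Let $Y$ be the group in $B$ that has the most close pairs with $X$.

Since $X\subseteq A_0$, there are at least $e^{-5\ell}|X||B|$ close pairs in $X\times Y$. In particular $|Y|\ge e^{-5\ell}|B|$. The strictly close fraction of $X\times X$, and of $Y\times Y$, is therefore at most $\eta=e^{-78\ell D}$.

Put
$$\tau=\max_{x\in X}h_x(o)+2\omega,\qquad\sigma=\max_{y\in Y}h_y(o)+2\omega.$$
By (8), all but an $\eta$ fraction of $X\times X$ has $\langle\phi_x-o,\phi_{x'}-o\rangle\le\tau-2\omega$. The remaining inner products are at most 4. So the mean $\bar\phi_X$ of the vectors in $X$ satisfies
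$$\|\bar\phi_X-o\|^2\le\tau-2\omega+5\eta\le\tau-\omega.\tag{9}$$
The same holds for $Y$ and $\sigma$. In particular, $\tau,\sigma\ge\omega$.

Let $z_x=(\phi_x-o)/\sqrt\tau$ for $x\in X$, and $z_y=(\phi_y-o)/\sqrt\sigma$ for $y\in Y$. Both families are capped with $N=4/\omega$, since $(2N)^{D+1}\le e^{8\ell D}$.

*Comparing the two sides.* By (8), each close pair in $X\times Y$ has
$$\langle z_x,z_y\rangle\ge g:=\frac{(\tau+\sigma)/2-3\omega}{\sqrt{\tau\sigma}}\ge1-\frac{3\omega}{\sqrt{\tau\sigma}}\ge-2.$$
Let $t=D/2$, which is even. Write $m_t(X)$ and $m_t(Y)$ for the moments of the uniform distributions on $X$ and $Y$. By (4),
$$e^{-5\ell}\Big(\frac{3+g}4\Big)^t\le\sqrt{m_t(X)\,m_t(Y)}.\tag{10}$$
Both moments are at most 2 by Lemma 10, so $g\le2$.

If $\sigma\ge36\tau$, then $\omega\le\tau$ would give $g\ge(\sigma-5\tau)/(2\sqrt{\tau\sigma})\ge31/12$. Hence $\sigma<36\tau$, and likewise $\tau<36\sigma$. By (9) and the separation of the hulls,
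$$e^{-\ell}\le\|\bar\phi_X-\bar\phi_Y\|\le\sqrt\tau+\sqrt\sigma\le7\min(\sqrt\tau,\sqrt\sigma).$$
So $\tau,\sigma\ge e^{-2\ell}/49$, and $a\ge\tau-2\omega\ge e^{-2\ell}/50$. This is the first assertion.

*Moving the origin.* We now know that $g\ge1-147e^{-\ell}$. So (10) and $m_t(Y)\le2$ give
$$m_t(X)\ge\tfrac12e^{-10\ell}(1-37e^{-\ell})^D\ge e^{-11\ell}.$$
For large $\ell$ we have $D\le\ell^2$, and the choice of $D$ then gives $11\ell\le D/(80\log_2^2D)$. By Lemma 12, there is an $e^{D/20}$-spread distribution $\nu$ on $X$ whose mean $o'=\mathbb E_\nu\phi_x$ satisfies $\|o'-o\|^2\ge\tau/2$. This point lies in the unit ball, and
$$\mathbb E_\nu h_x(o')=\mathbb E_\nu h_x(o)-\|o'-o\|^2\le\tau/2-2\omega\le a/2.$$

Let $S'=\{x\in X:h_x(o')\le3a/4\}$. Markov's inequality for $1+h_x(o')\ge0$ gives $\nu(S')\ge a/7$. Hence
$$|S'|\ge\frac a7\,e^{-D/20}\,\frac\omega6\,|S|\ge e^{-D}|S|.$$
This proves the claim and the lemma. □

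## 6. RELATED WORK

Wang et al. [10] introduced $\pi_{dec}$. Vesdapunt et al. [9] gave the cost model used here, the $\Omega(n)$ lower bound for arbitrary scores, and strategies with ratio $O(k)$. In their reply, Wang et al. [11] objected that the large experimental gap in [9] came from an artificial input. Our instances are also constructed, but the probabilities in them contain no error.

Later analyses, such as those of Firmani et al. [2] and Mazumdar and Saha [6, 7], assume a model of how scores arise from the truth. In [6] the scores are independent given the clustering, and even uninformative scores give $\pi_{dec}$ a cost of $O(nk\log(n/k))$. Theorem 4 shows that exactness cannot take the place of that independence.

The sets $L,R$ and the count (2) are due to Karthik and Manurangsi [4]. What we add in Section 4 is their conversion into priors. David et al. [1] ruled out a large gap between inner and cross distances when *all* cross pairs are short, by an averaging argument like the one in Example 2. Lemma 7 treats the case where only a small fraction are short.

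Several tools in Section 5 have earlier sources. Testing a moment tensor against a symmetrized tensor power, as in (5), is the idea behind Sidel'nikov's inequality [8]. The use of nonnegative odd moments in Lemma 10 is in the spirit of the positivity step of Kelley and Meka [5]. The proof of (7) is the usual edge-by-edge counting argument for graphs.

When all off-diagonal inner products are 0 or 1, Lemma 12 finds a dense subgraph in a graph whose least eigenvalue is not too negative. For that case Jin et al. [3] prove much stronger results. Their method uses the fact that an adjacency matrix equals its entrywise square, which fails for match probabilities.

## 7. EXTENSIONS

Lemma 7 also limits configurations like that of [4], in every dimension.

**Corollary 13.** *Let $A$ and $B$ each consist of $m$ points of a Euclidean space, with $m$ large. Suppose distinct points of the same set are at distance at least 1, and a $\beta$ fraction of $A\times B$ is at distance at most $1-\alpha$, where $0<\alpha\le1$. Then $\min(\alpha,\beta)\le\exp(-c\sqrt{\log m}/\log\log m)$ for an absolute constant $c>0$.*

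*Proof.* Treat $A$ and $B$ as disjoint index sets. The Gaussian kernel is positive semidefinite, so there are unit vectors with $\langle\xi_x,\xi_y\rangle=e^{-\|x-y\|^2}$. Let $s=\alpha/10$ and $\phi_x=(\sqrt{1-s}\,\xi_x,\pm\sqrt s)$, with sign $+$ on $A$ and $-$ on $B$. Put $\theta=(1-s)/e+s$ and $r_x=1-\theta$.

Within each set, only diagonal pairs are strictly close. A cross pair at distance at most $1-\alpha$ has inner product at least $(1-s)(1+\alpha)/e-s\ge\theta$, so it is close. The hulls are at distance at least $2\sqrt s$.

Apply Lemma 7 with $\ell=c\sqrt{\log m}/\log\log m$. It gives $\beta<e^{-\ell}$ or $2\sqrt s<e^{-\ell}$, and the latter implies $\alpha<e^{-\ell}$. □

Encoding each polynomial of Section 4 by the indicator vector of its graph, and rescaling, gives $\alpha\ge1/(2q)$ and $\beta\ge d^{-d}$. For $q\approx d^d$, both are at least $\exp(-O(\sqrt{\log m\log\log m}))$. So the exponent $1/2$ in Corollary 13 is optimal.

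Our results concern a single sorting of the pairs. They do not cover the variant, suggested in [9], that updates the probabilities after each answer.

## 8. CONCLUSION

We analyzed the strategy of asking the likeliest pair first when the match probabilities are exact. With a bounded number of clusters, its worst-case cost is $n^2\exp(-(\log n)^{1/2+o(1)})$, while a linear number of questions suffices. The quadratic cost found in [9] thus requires wrong probabilities, but a cost of $n^{2-o(1)}$ does not, and a more accurate model cannot remove it. The bounds are asymptotic, and we have not optimized the constants. A factor of order $(\log\log n)^{3/2}$ remains between the two exponents.
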